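# Stochastic Hamiltonian Systems: Deterministic Increments in the Implicit Euler Scheme, and the Sign of the Lyapunov Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant measure of a dissipative stochastic Hamiltonian system is usually computed by averaging along one trajectory of a discretization scheme. We determine when the Gaussian increments of the implicit Euler scheme may be replaced by an arbitrary completely equidistributed sequence with bounded empirical moments. The friction is constant. The potential is a confining semiconvex polynomial which satisfies a gradient bound and has a single equilibrium under some constant force.

The long time error tends to 0 with the step-size $h=1/m$, uniformly over all such sequences, if and only if the top Lyapunov exponent satisfies $\lambda\le0$. This condition, critical case included, is also equivalent to synchronization of the flow. If $\lambda>0$, an error independent of $h$ is produced by sequences which, from their third term on, have any prescribed almost sure property. For the cubic oscillator with small friction, one equidistributed sequence gives a wrong limit from every initial condition.

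Keywords: stochastic Hamiltonian systems, invariant measure, implicit Euler scheme, quasi-Monte Carlo, Lyapunov exponent, synchronization

AMS Subject Classification: Primary 60H35, 37H15; Secondary 60H10, 65C05, 11K45

## 1. Introduction

Let $\gamma,\sigma>0$ and let $(W_t)$ be a $d$-dimensional Brownian motion. We study the system
$$dX_t=Y_t\,dt,\qquad dY_t=-\nabla V(X_t)\,dt-\gamma Y_t\,dt+\sigma\,dW_t. \tag{1.1}$$
We write $z=(x,y)$, $b(z)=(y,-\nabla V(x)-\gamma y)$ and $H(z)=V(x)+\frac12|y|^2$. The flow is denoted by $\varphi_t$. Under Hypothesis 1.1 below, the unique invariant law $\mu$ is proportional to $\exp(-2\gamma H/\sigma^2)$.

Let $\mathcal C$ be the space of continuous functions with polynomial growth. To compute $I(f):=\int f\,d\mu$, one runs the implicit Euler scheme
$$Z_{(p+1)h}=Z_{ph}+h\,b(Z_{(p+1)h})+\big(0,\sigma\sqrt h\,\xi_{p+1}\big) \tag{1.2}$$
and forms
$$I^{h,N}(f):=\frac1N\sum_{p=1}^Nf(Z_{ph}).$$
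Talay [21] analyzed this method for independent standard Gaussian vectors $\xi_p$. Under his hypotheses $I^{h,N}(f)$ converges almost surely, and for smooth $f$ the limit is $I(f)+C_1h+C_2h^2+\cdots$. Related results are in [10, 14, 16].

In a computation the $\xi_p$ are deterministic, and quasi-Monte Carlo methods deliberately make them more regular than a random sample. One would therefore like to know which property of the sequence makes the method work. The classical candidate is equidistribution. We call $(\xi_p)$ *normal* if
$$\frac1N\sum_{p=0}^{N-1}g(\xi_{p+1},\dots,\xi_{p+k})\longrightarrow\int g\;d\mathcal N(0,\mathrm{Id}_{kd}) \tag{1.3}$$
for all $k$ and all continuous $g$ with polynomial growth. This is complete equidistribution for the Gaussian law, together with bounded empirical moments. A Gaussian sample is almost surely normal. Define the worst error
$$e(h,f):=\sup_{Z_0\in\mathbf R^{2d}}\ \sup_{\xi\text{ normal}}\ \limsup_{N\to\infty}\big|I^{h,N}(f)-I(f)\big|.$$

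Let $\lambda$ be the top Lyapunov exponent of (1.1), that is, the almost sure limit of $t^{-1}\log\|D\varphi_t(z)\|$ for $\mu$-almost every $z$. Our objective is to prove that, under Hypothesis 1.1,
$$\boxed{\ \lim_{h\to0}e(h,f)=0\ \text{ for all }f\in\mathcal C\quad\Longleftrightarrow\quad\lambda\le0.\ } \tag{1.4}$$

When $\lambda\le0$, the flow synchronizes and equidistribution is enough (Theorem 4.1). When $\lambda>0$, no almost sure property that ignores the first two increments is enough (Theorem 5.1). The second case occurs for the laboratory example of [21], $V(x)=x^4/4$, if the friction is small. There the limit can be wrong for all initial conditions at once (Theorem 6.1), although $V$ is convex.

Complete equidistribution suffices for finite Markov chains (Chentsov [6], Owen and Tribble [18]). Chen, Dick and Owen [5] extended this to continuous state spaces under coupling or contraction conditions. Dick, Rudolf and Zhu [8] proved the existence of good driving sequences for uniformly ergodic chains, and Liu [15] obtained rates for the overdamped Langevin scheme with a strongly convex potential. We know of no earlier necessary and sufficient condition of the type (1.4).

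For stochastic flows on compact manifolds, Baxendale and Stroock [3] and Baxendale [1] described the motion of two given points according to the sign of $\lambda$, including $\lambda=0$. We need the collapse of whole sets. Flandoli, Gess and Scheutzow [11] derive it from local asymptotic stability, which holds when $\lambda<0$. For $\lambda=0$ we replace stability by the weaker fact that a small ball takes infinite mean time to become large.

The idea of gaining a linear drift by switching between points of a moving connected set comes from Cranston, Scheutzow and Steinsaltz [7, 20] and Dolgopyat, Kaloshin and Koralov [9]. We apply it to the work of the noise, on an unbounded space and uniformly in $h$.

**Assumptions and notation.** The following is assumed throughout.

**Hypothesis 1.1.** The potential $V$ is a nonnegative polynomial. There exist $c,C>0$ and $\varepsilon_0\in(0,\frac12]$ such that
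$$x\cdot\nabla V\ge c\,(V+|x|^2)-C,\qquad\nabla^2V\ge-C\,\mathrm{Id},\qquad|\nabla V|\le C(1+V)^{1-\varepsilon_0}. \tag{1.5}$$
For some $F\in\mathbf R^d$, the equation $\nabla V(x)=F$ has exactly one solution $x_F$.

**Example 1.1.** For $d=1$, every nonconstant nonnegative polynomial satisfies the hypothesis.

**Example 1.2.** In any dimension, it holds for a nonnegative polynomial whose homogeneous part of highest degree has a positive definite Hessian away from 0. Indeed, $\nabla V$ is proper of degree one, and for large $|F|$ every solution of $\nabla V=F$ has index $+1$.

Step-sizes are of the form $h=1/m$ with $m$ a large integer, so that integer times belong to the grid. Unless a sequence is specified, $\sqrt h\,\xi_{p+1}=W_{(p+1)h}-W_{ph}$. The value $h=0$ refers to (1.1), and sums over the grid are then integrals. Constants $c,C>0$ may change from line to line and never depend on $h$.

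## 2. Pathwise estimates for the system and the scheme

For small $h$, the map $x\mapsto(1+\gamma h)x+h^2\nabla V(x)$ is strongly monotone. Hence each step of (1.2) is a well defined diffeomorphism. Set
$$\Gamma(z):=1+V(x)+\tfrac12\big|y+\tfrac\gamma2x\big|^2+\tfrac{\gamma^2}8|x|^2,\qquad G:=\Gamma^\nu,$$
where the integer $\nu$ is large enough for $G$ to dominate the finitely many polynomials met below. By (1.5),
$$b\cdot\nabla\Gamma=-\tfrac\gamma2\big(|y|^2+x\cdot\nabla V\big)\le-c\Gamma+C,\qquad|\nabla\Gamma|\le C\Gamma^{1-\varepsilon_0}. \tag{2.1}$$

For the solution with $Z_n=z$, write $\Delta_tW=W_{t+h}-W_t$ and define
$$\Phi_n(z):=H(Z_{n+1})-H(Z_n)+\gamma h\sum_{n<t\le n+1}|Y_t|^2,$$
$$D_n(z):=\sum_{n\le t<n+1}Y_t\cdot\Delta_tW,\qquad Q_n:=\sum_{n\le t<n+1}|\Delta_tW|^2.$$
For $h=0$, $D_n$ is an Itô integral, used only at adapted points, and $Q_n=d$.

**Lemma 2.1.** *There exist $q\in(0,1)$ and $C$ such that the following holds for all small $h\ge0$. Let*
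$$B_n:=C\big(1+\max|W_t-W_n|\big)^C,$$
*the maximum being taken over the grid points of $[n,n+1]$. Let $Z,Z'$ be two solutions driven by the same path, with $G(Z_n),G(Z'_n)\le R$, and let $L:=C(R+B_n)$. Then, for $t\in[n,n+1]$,*
$$G(Z_{n+1})\le q\,G(Z_n)+B_n,\qquad G(Z_t)\le L, \tag{2.2}$$
$$e^{-L}|Z_n-Z'_n|\le|Z_t-Z'_t|\le e^L|Z_n-Z'_n|, \tag{2.3}$$
$$|\Phi_n(Z_n)-\Phi_n(Z'_n)|\le L\min\big(1,e^L|Z_n-Z'_n|\big), \tag{2.4}$$
$$\big|\Phi_n(Z_n)-\sigma D_n(Z_n)-\tfrac{\sigma^2}2Q_n\big|\le hL. \tag{2.5}$$
*If $h=0$ and $A_{j,n}$ denotes the derivative of the flow along $Z$ from time $j$ to time $n$, then*
$$\big|Z'_{n+1}-Z_{n+1}-A_{n,n+1}(Z'_n-Z_n)\big|\le e^L|Z'_n-Z_n|^2. \tag{2.6}$$

*Proof.* Set $\tilde Z_t=Z_t-(0,\sigma(W_t-W_n))$. Since $b$ is affine in $y$,
$$\tilde Z_{t-h}=\tilde Z_t-h\big(b(\tilde Z_t)+e_t\big),\qquad|e_t|\le C|W_t-W_n|.$$
The function $\Gamma+C|x|^2$ is convex. With (2.1) and Young's inequality, this gives
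$$\begin{aligned}\Gamma(\tilde Z_{t-h})&\ge\Gamma(\tilde Z_t)-h\nabla\Gamma(\tilde Z_t)\cdot\big(b(\tilde Z_t)+e_t\big)-Ch^2|Y_t|^2\\&\ge(1+ch)\Gamma(\tilde Z_t)-Ch(1+|W_t-W_n|)^{1/\varepsilon_0}.\end{aligned}$$
For $h=0$ one has the corresponding differential inequality. Iterate, return to $Z$ using that $\sqrt\Gamma$ is Lipschitz in $y$, and raise to the power $\nu$. This proves (2.2).

In one step, $Z-Z'$ is multiplied by
$$\begin{pmatrix}1&-h\\hK&1+\gamma h\end{pmatrix}^{-1}=\begin{pmatrix}P&0\\0&P\end{pmatrix}\begin{pmatrix}1+\gamma h&h\\-hK&1\end{pmatrix},\qquad P=(1+\gamma h+h^2K)^{-1}, \tag{2.7}$$
where $K$ is the mean of $\nabla^2V$ on the segment joining the new positions. For small $h$ we have $\|P\|\le1$. Thus this matrix and its inverse have norm at most $1+Ch(1+\|K\|)$, which proves (2.3) and (2.4). For $h=0$, these bounds and (2.6) follow from Gronwall's lemma.

Finally, apply $H$ to both sides of
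$$Z_t+(0,\sigma\Delta_tW)=Z_{t+h}-h\,b(Z_{t+h}).$$
As $b\cdot\nabla H=-\gamma|y|^2$, Taylor's formula and a summation give (2.5). For $h=0$ this is Itô's formula. □

The $B_n$ are independent and identically distributed, with all moments bounded uniformly in $h$. In particular,
$$\|G(Z_n)\|_{L^p}\le q^nG(Z_0)+C_p. \tag{2.8}$$

The process $\tilde Z$ is the implicit Euler approximation of an ordinary differential equation which is continuous in time and smooth in space, and (2.2) bounds its solutions. Hence, on bounded time intervals, the scheme and its spatial derivative converge pathwise to $\varphi_t$ and $D\varphi_t$ as $h\to0$, locally uniformly in $z$. Likewise, $\varphi_t$ depends continuously on $W$, locally uniformly in $z$.

## 3. The linearized system

We call $V$ *irreducible* if its degree exceeds 2 and no subspace other than $\{0\}$ and $\mathbf R^d$ is invariant under all the matrices $\nabla^2V(x)$.

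*Remark* 3.1. If these symmetric matrices preserve a subspace, then $V$ is the sum of a function on this subspace and a function on its orthogonal complement. Thus (1.1) and (1.2) split into independent blocks, each satisfying Hypothesis 1.1. Each block is either irreducible or a damped harmonic oscillator, and the latter contracts exponentially. The exponent $\lambda$ is the largest of the exponents of the blocks.

In this section $h=0$ and $V$ is irreducible.

**Lemma 3.1.** *The diffusion $(Z_t,A_{0,t}v)$ satisfies the parabolic Hörmander condition on $\mathbf R^{2d}\times(\mathbf R^{2d}\setminus\{0\})$.*

*Proof.* Let $\mathfrak g$ be the smallest Lie algebra of vector fields which contains the $\partial_{y_i}$ and is stable under bracket with $b$. It contains all constant fields. It is therefore stable under differentiation and contains all the derivatives of $b$.

Fix $z$ and let $\mathfrak h=\{DU(z):U\in\mathfrak g\}$. Subtracting a constant, one may always suppose $U(z)=0$, so $\mathfrak h$ is a Lie algebra. It is stable under bracket with $Db(z)$, because $D[b,U](z)$ differs from $\pm[Db(z),DU(z)]$ by the Jacobian matrix of $\partial_{b(z)}U$. The lift $U\mapsto(U(z),DU(z)v)$ preserves brackets, and $\mathfrak{sp}(2d)v=\mathbf R^{2d}$ for $v\ne0$. It suffices to show that $\mathfrak h\supset\mathfrak{sp}(2d)$.

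The symplectic change of variable $y\mapsto y+\gamma x/2$ turns $Db(z)+\gamma/2$ into $\mathsf A$ and leaves $E(S)$ unchanged, where
$$\mathsf A=\begin{pmatrix}0&1\\-K&0\end{pmatrix},\qquad K=\nabla^2V(x)-\frac{\gamma^2}4,\qquad E(S)=\begin{pmatrix}0&0\\S&0\end{pmatrix}.$$
Let $\mathcal S$ be the space of symmetric $S$ with $E(S)\in\mathfrak h$. It contains $\partial^\alpha\nabla^2V(x)$ for $|\alpha|\ge1$. By Taylor's formula it contains all the matrices $\nabla^2V(x')-\nabla^2V(x)$ and $\partial_u\nabla^2V(x')$. Direct computation gives
$$[\mathrm{ad}_{\mathsf A}E(S),E(T)]=-E(ST+TS),$$
$$[\mathrm{ad}^3_{\mathsf A}E(S),E(T)]=E\big((SK+3KS)T+T(KS+3SK)\big).$$

By the first identity, $\mathcal S$ is stable under $S\circ T:=ST+TS$. It thus contains the spectral projections of its elements for nonzero eigenvalues. Applying this to the sum of the squares of a basis, we find that it contains the projection $\pi\ne0$ onto the sum of the ranges of its elements. The second identity gives $2\pi K\pi+3(K\pi+\pi K)\in\mathcal S$, whence $(1-\pi)K\pi=0$. The range of $\pi$ is then invariant under every Hessian. Therefore $\pi=1$, $K\in\mathcal S$, and $\mathcal S$ contains every Hessian.

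Choose $x'$ with $\mathsf T:=D^3V(x')\ne0$. Let $u$ maximize $\mathsf T(u,u,u)$ on the unit sphere, with value $a>0$. The first and second order conditions give $\mathsf T(u,u,v)=0$ and $\mathsf T(u,v,v)\le a|v|^2/2$ for $v\perp u$. So $a$ is a simple eigenvalue of $\mathsf T(u,\cdot,\cdot)\in\mathcal S$, and $uu^*\in\mathcal S$.

Write $v\odot w=vw^*+wv^*$ and let $\mathcal U=\{v:u\odot v\in\mathcal S\}$. For $v,w\perp u$,
$$(u\odot v)\circ(u\odot w)=v\odot w+2(v\cdot w)uu^*,$$
so that $\mathcal U\odot\mathcal U\subset\mathcal S$. Moreover,
$$S\circ(u\odot v)=Su\odot v+u\odot Sv.$$
For $S\in\mathcal S$, this shows first that $Su\in\mathcal U$, and then that $S\mathcal U\subset\mathcal U$. By irreducibility $\mathcal U=\mathbf R^d$, and $\mathcal S$ contains all symmetric matrices.

Finally, $\mathrm{ad}^2_{\mathsf A}E(S)=-2E(S)^*-E(K\circ S)$. Thus $\mathfrak h$ contains all the $E(S)$ and $E(S)^*$, which generate $\mathfrak{sp}(2d)$. □

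A diffusion with smooth coefficients which satisfies this condition has a transition density that is jointly continuous in the initial and final points [12]. This applies to $(Z_t,A_{0,t}v)$ and to $\Theta_t:=(Z_t,A_{0,t}v/|A_{0,t}v|)$.

**Lemma 3.2.** *Set $\Lambda_{j,n}:=\log\|A_{j,n}\|-\lambda(n-j)$. For all $Z_0=z$, all unit vectors $v$ and all integers $0\le j\le n\le t$,*
$$\big|\mathsf E\log|A_{0,t}v|-\lambda t\big|+|\mathsf E\Lambda_{0,t}|\le CG(z), \tag{3.1}$$
$$\|\Lambda_{j,n}\|_{L^p}\le C_p\big(\sqrt t+G(z)\big),\qquad\mathsf E\,\Lambda_{0,t}^+\ge c\sqrt t-CG(z). \tag{3.2}$$

*Proof.* Let $\Pi$ be the transition operator of $\Theta$ at time 1, acting on the continuous functions with finite norm $\sup|g|/G$. By Scheffé's lemma its kernel is continuous in total variation. Together with (2.8) and Ascoli's theorem, this shows that $\zeta\Pi$ is compact for every compactly supported cut-off function $\zeta$. If $\zeta=1$ on a large set, then $\|(1-\zeta)\Pi\|<1$ by (2.8). Hence $1-\Pi$ is a Fredholm operator and has closed range.

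Let $g(z,v)=\mathsf E\log|A_{0,1}v|-\lambda$. Every invariant law $m$ of $\Pi$ is absolutely continuous. By the multiplicative ergodic theorem, Lebesgue-almost every $v$ grows at the rate $\lambda$. Birkhoff's theorem then gives
$$\int g\,dm=0. \tag{3.3}$$
Limit points of averaged laws started in a compact set are invariant, so the Cesàro means of $\Pi^ng$ tend to 0 locally uniformly. They also tend to 0 in norm, since $|\Pi^ng|\le C(q^nG+1)$. Thus $g$ lies in the closure of the range of $1-\Pi$. We conclude that $g=\chi-\Pi\chi$ with $\chi$ continuous and $|\chi|\le CG$.

It follows that
$$M_n:=\log|A_{0,n}v|-\lambda n+\chi(\Theta_n)-\chi(\Theta_0)$$
is a martingale, with increments bounded by $C(G(Z_n)+B_n)$. The mean of $\log|Av|$ over the unit sphere differs from $\log\|A\|$ by a bounded amount, which proves (3.1). Burkholder's inequality gives $\|M_t\|_{L^p}\le C_p(\sqrt t+G(z))$. Applied from time $j$ to the vectors of a basis, it proves the first part of (3.2).

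The equality $M_1=0$ determines $|A_{0,1}v|$ as a function of $\Theta_1$. It has probability zero because $(Z_1,A_{0,1}v)$ has a density. So $\mathsf EM_1^2$ is a positive continuous function of $\Theta_0$, and (2.8) yields $\mathsf EM_t^2\ge ct-CG(z)$. When $G(z)/\sqrt t$ is small, the bound on the fourth moment gives $\mathsf EM_t^+=\frac12\mathsf E|M_t|\ge c\sqrt t$, and the second part of (3.2) follows. Otherwise that part is trivial. □

## 4. Synchronization and convergence when $\lambda\le0$

**Theorem 4.1.** *Suppose that Hypothesis 1.1 holds and that $\lambda\le0$. Let $f\in\mathcal C$.*

(i) *For every compact set $\mathcal K$, $\operatorname{diam}\varphi_t(\mathcal K)\to0$ in probability.*

(ii) *Almost surely, $T^{-1}\int_0^Tf(\varphi_t(z))\,dt\to I(f)$ for all $z$ simultaneously.*

(iii) *$e(h,f)\to0$ as $h\to0$.*

The main step is the next lemma. Its proof is a drift argument in the manner of Lamperti [13].

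**Lemma 4.1.** *Suppose that $V$ is irreducible and $\lambda\le0$. For all $z_0$ and $\epsilon>0$, there is an open ball $O$ centred at $z_0$ such that*
$$\tau:=\inf\{n\ge1:\operatorname{diam}\varphi_n(O)>\epsilon\}$$
*has infinite mean.*

*Proof.* Let $r_*$ be large. Consider a ball of centre $z$ and radius $e^{-r}$, where $r\ge r_*$ and $G(z)\le r^{1/8}$. We let it evolve during a *stage* of length $t=\lceil r^{3/2}\rceil$.

Let $L_j\le C(G(Z_j)+B_j)$ be the constant of Lemma 2.1 for the unit ball around $Z_j$. Let $\Omega_r$ be the event that
$$|\Lambda_{j,n}|\le\frac r{10},\quad L_j\le\frac r{10}\quad(0\le j\le n\le t),\qquad G(Z_t)\le(r/2)^{1/8}.$$
By (2.8), (3.2) and Markov's inequality, $\mathsf P(\Omega_r^c)\le C_pr^{-p}$ for every $p$.

Let $\Delta_n=Z'_n-Z_n$, where $Z'_0$ is in the ball. We claim that on $\Omega_r$,
$$|\Delta_n|\le2e^{-r+\Lambda_{0,n}}\le2e^{-9r/10}\qquad(n\le t). \tag{4.1}$$
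Since $\lambda\le0$, we have $\|A_{j,n}\|\le e^{\Lambda_{j,n}}$. If (4.1) holds before time $n$, then (2.6) gives
$$|\Delta_n-A_{0,n}\Delta_0|\le\sum_{j<n}\|A_{j+1,n}\|e^{L_j}|\Delta_j|^2\le4te^{-8r/5}\le e^{-11r/10},$$
which proves the claim.

Set $r'=r-\Lambda_{0,t}-\log2$ on $\Omega_r$, and $r'=0$ elsewhere. On $\Omega_r$, the image of the ball lies in the ball of centre $Z_t$ and radius $e^{-r'}$. Moreover $r/2\le r'\le2r$ and $G(Z_t)\le(r')^{1/8}$.

The function $\psi(r)=r-r^{3/4}$ satisfies $0<\psi'\le1$ and $\psi''\ge cr^{-5/4}$ on $[r/2,2r]$. By Lemma 3.2,
$$\mathsf E[r'-r;\Omega_r]\ge-Cr^{1/8},\qquad\mathsf E[(r'-r)^2;\Omega_r]\ge cr^{3/2}.$$
Consequently, for $r_*$ large enough,
$$\mathsf E\psi(r')-\psi(r)\ge cr^{1/4}-Cr^{1/8}-r\,\mathsf P(\Omega_r^c)\ge0.$$

Let $O$ have radius $e^{-r_0}$, where $\psi(r_0)>r_*$ and $r_0^{1/8}\ge G(z_0)$. Repeat the stages until the first index $k$ with $r_k<r_*$. The stopped sequence $\psi(r_i)$ is a submartingale.

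By (4.1), the diameter stays below $\epsilon$ during every stage except possibly the last. Each stage is at most four times as long as the preceding one. Hence $\mathsf E\tau<\infty$ would imply $\mathsf E\sum_{i<k}r_i^{3/2}<\infty$. The total variation of the submartingale would then be integrable, and optional stopping would give $\psi(r_0)\le\mathsf E\psi(r_k)\le r_*$. This is a contradiction. □

*Proof of Theorem 4.1.* For (i) we may suppose $V$ irreducible, by Remark 3.1. Extend $W$ to negative times and write $\varphi_{j,n}$ for the flow from $j$ to $n$. Fix $\rho\ge G(0)$ and set
$$R_n=\rho+\sum_{j\ge1}q^{j-1}B_{n-j},\qquad\mathcal A_n=\bigcap_{j\ge0}\varphi_{n-j,n}\big(\{G\le R_{n-j}\}\big).$$
By (2.2) this is a decreasing intersection of nonempty compact sets. The sequence $(\mathcal A_n)$ is stationary and adapted, and $\varphi_{j,n}(\mathcal A_j)=\mathcal A_n$.

Suppose that $\mathsf P(\operatorname{diam}\mathcal A_0>\epsilon,\ R_0\le R)>0$ for some $\epsilon$ and $R$. Take $O$ as in Lemma 4.1, centred at $(x_F,0)$. When $\sigma W_t$ is replaced by $Ft$, the proper function $H-F\cdot x$ decreases along (1.1). By LaSalle's principle all solutions then converge to $(x_F,0)$, uniformly on compact sets. By continuity in $W$, there is an integer $j$ such that the event
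$$\Omega=\big\{\operatorname{diam}\mathcal A_0>\epsilon,\ \mathcal A_j\subset O\big\}$$
has positive probability.

Let $T_i=\inf\{n\ge1:\operatorname{diam}\mathcal A_{i+n}>\epsilon\}$. Kac's lemma gives $\mathsf E[T_i;\operatorname{diam}\mathcal A_i>\epsilon]\le1$. Considering the last $i\le j$ at which the diameter exceeds $\epsilon$, we get $\mathsf E[T_j;\Omega]\le j+1$. But on $\Omega$, the time $T_j$ dominates a copy of $\tau$ which is independent of $\Omega$. This contradicts Lemma 4.1.

Thus $\mathcal A_0$ is almost surely a point, and $\operatorname{diam}\varphi_{-n,0}(\{G\le\rho\})\to0$. Stationarity and (2.3) give (i).

We now prove (iii) by averaging over windows, as in [5]. Increase $\nu$ so that $|f|\le CG^{1/2}$. For an integer $T$, let
$$\Psi(z)=\Big|\frac hT\sum_{0<t\le T}f(Z_t)-I(f)\Big|\quad(Z_0=z),\qquad\Psi_R^h=\sup_{G(z)\le R}\Psi(z).$$
The quantity $\Psi_R^h$ is a continuous function, with polynomial growth, of $T/h$ increments. With $\bar B=T^{-1}\sum_{n<T}B_n$, inequality (2.2) gives $\Psi(z)\le C(G(z)+\bar B)^{1/2}$. Therefore
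$$\Psi(z)\le\Psi_R^h+CR^{-1/2}\big(G(z)+\bar B\big). \tag{4.2}$$

Let $\xi$ be normal. By (2.2) and (1.3), the upper limit of the empirical means of $G(Z_{ph})$ is at most $\mathsf EB_0/(1-q)$. Apply (4.2) to the window starting at each step, and average. The end effects vanish because $\max_{p\le N}|f(Z_{ph})|=O(\sqrt N)$. We obtain
$$e(h,f)\le\mathsf E\Psi_R^h+CR^{-1/2}.$$
As $h\to0$, $\mathsf E\Psi_R^h\to\mathsf E\Psi_R^0$ by dominated convergence. As $T\to\infty$, $\mathsf E\Psi_R^0\to0$ by (i), the moment bounds, and the ergodic theorem at one $\mu$-typical point. Letting $R\to\infty$ proves (iii).

The same argument proves (ii), with $h=0$, windows starting at integer times, and the strong law of large numbers in place of (1.3). □

## 5. A persistent error when $\lambda>0$

In this section and the next, $f_0(z)=|y|^2$, so that $I(f_0)=d\sigma^2/(2\gamma)$.

**Theorem 5.1.** *Suppose that Hypothesis 1.1 holds and that $\lambda>0$. There exist $c_*,h_0>0$ such that, for each $0\le h\le h_0$, with probability at least $1/2$ some solution satisfies*
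$$\limsup_{n\to\infty}\frac hn\sum_{0<t\le n}|Y_t|^2\ge I(f_0)+c_*. \tag{5.1}$$
*Moreover, let $0<h\le h_0$ and let $\Xi$ be any set of sequences of full Gaussian product measure. For every $Z_0$ there is a normal sequence $\xi$ such that*
$$(\xi_3,\xi_4,\dots)\in\Xi\qquad\text{and}\qquad\limsup_{N\to\infty}I^{h,N}(f_0)\ge I(f_0)+c_*.$$

The proof has three steps.

1. Two solutions at distance $e^{-\ell}$ separate in mean time $O(\ell)$.
2. We repeatedly keep the one on which the noise has done more work. This yields a broken trajectory which receives an excess power of order $1/\ell$.
3. A true solution follows the broken one, at a cost $O(1/\ell^2)$.

Until the last part of the proof, $V$ is irreducible. Given $R_0$, set
$$R_{n+1}=qR_n+B_n,\qquad L_n=C(R_n+B_n).$$
Every solution with $G(Z_0)\le R_0$ satisfies $G(Z_n)\le R_n$. Since $R_{n+1}^p\le qR_n^p+C_pB_n^p$, Wald's identity gives, for every stopping time $\tau$,
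$$\mathsf E\sum_{n\le\tau}R_n^p+\mathsf E\sum_{n<\tau}L_n^p\le C_p\big(R_0^p+\mathsf E\tau\big). \tag{5.2}$$

**Lemma 5.1.** *There exist $R_*,\delta,c_0>0$ such that the following holds for small $h\ge0$. Call two solutions separated at time $n$ if $R_n\le R_*$ and $|Z_n-Z'_n|\ge\delta$. If they start at distinct points $z,z'$ of $\{G\le R_0\}$, their first separation time satisfies*
$$\mathsf E\tau\le C\big(R_0+\log^+|z-z'|^{-1}\big). \tag{5.3}$$
*If they are separated at time 0, then*
$$\mathsf E|D_0(z')-D_0(z)|\ge4c_0. \tag{5.4}$$

*Proof.* Let $U_n=C_0R_n-\log|Z_n-Z'_n|$. For $C_0$ large, $U_n\ge0$. By (2.3), we may choose $C_0$ and then $R_*$ so that $\mathsf E(U_1-U_0)\le-1$ whenever $R_0>R_*$.

If $R_0\le R_*$, then for any integer $T$,
$$\mathsf E(U_T-U_0)\le C-\mathsf E\log\frac{|Z_T-Z'_T|}{|z-z'|}.$$
Let $h$ and $|z-z'|$ tend to 0. By compactness, dominated convergence and (3.1), the lower limit of the last expectation is at least $\lambda T-CR_*$. We can thus choose $T$, and then $\delta$ and $h_0$, so that $\mathsf E(U_T-U_0)\le-1$ when $|z-z'|<\delta$.

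Until separation, $U$ therefore loses at least 1 in mean during successive periods of length 1 or $T$. Hence $\mathsf E\tau\le TU_0$, which gives (5.3).

The pairs in (5.4) form a compact set, on which the fourth moments of $D_0$ are bounded. As $h\to0$, the second moment of $D_0(z')-D_0(z)$ converges uniformly to the continuous function $\mathsf E\int_0^1|Y'_t-Y_t|^2dt$. It suffices to show that this function does not vanish. If it did, $X'_t-X_t$ would be a constant vector $e\ne0$, and $\nabla V(X_1+e)=\nabla V(X_1)$ almost surely. Since $X_1$ has a density, the polynomial $\nabla V$ would have the period $e$. This contradicts (1.5). □

*Proof of Theorem 5.1.* Fix $\ell\ge1$ with $\eta:=e^{-\ell}\le\delta$. The constants below do not depend on $\ell$. Let $Z_0(u)$, $u\in[0,1]$, describe a segment of length $\eta$ in the unit ball, and let $R_0$ be the maximum of $G$ on that ball. Write $Z_n(u)$ for the corresponding solutions, and $d_n(u,u')=|Z_n(u)-Z_n(u')|$.

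*The selection.* We construct stopping times $s_k$ and $\mathcal F_{s_k}$-measurable parameters $u_k,u'_k$ with $d_{s_k}(u_k,u'_k)=\eta$. We start from $s_0=0$, $u_0=0$, $u'_0=1$.

(a) Let $t_k-1$ be the first time $n\ge s_k$ at which the solutions $u_k$ and $u'_k$ are separated. Put
$$S_k=\sum_{s_k\le n<t_k}\big\{D_n(Z_n(u'_k))-D_n(Z_n(u_k))\big\}.$$
Set $u_{k+1}=u'_k$ if $S_k>0$, and $u_{k+1}=u_k$ otherwise.

(b) Move from $u_{k+1}$ towards the other of the two parameters. Let $u''_k$ be the first $u$ met for which $\max_{s_k\le n\le t_k}d_n(u_{k+1},u)=\eta$. It exists by continuity.

(c) Let $s_{k+1}$ be the first $n\ge t_k$ such that $d_n(u_{k+1},u)\ge\eta$ for some $u$ between $u_{k+1}$ and $u''_k$. Let $u'_{k+1}$ be the closest such $u$ to $u_{k+1}$.

The closed intervals with endpoints $u_k,u'_k$ are nested, so they have a common point $u_\infty$. Set $\hat Z_n=Z_n(u_{k+1})$ for $s_k\le n<s_{k+1}$. By (b) and (c),
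$$|Z_n(u_\infty)-\hat Z_n|\le\eta\quad\text{for all }n. \tag{5.5}$$

*Duration of the cycles.* By (5.3), $\mathsf E[t_k-s_k\mid\mathcal F_{s_k}]\le C(\ell+R_{s_k})$. By (b) and (2.3),
$$-\log d_{t_k}(u_{k+1},u''_k)\le\ell+\sum_{s_k\le n<t_k}L_n.$$
The time $s_{k+1}$ is not later than the first separation of this pair from time $t_k$ on. Thus (5.2) and (5.3) give
$$\mathsf E[s_{k+1}-s_k\mid\mathcal F_{s_k}]\le C(\ell+R_{s_k}).$$
In particular, all the $s_k$ are integrable. They are distinct, so for any $\epsilon>0$, (5.2) yields
$$\sum_{j<k}\mathsf ER_{s_j}\le\frac k\epsilon+\epsilon\,\mathsf E\sum_{n\le s_k}R_n^2\le\frac k\epsilon+C\epsilon(1+\mathsf Es_k).$$
Taking $\epsilon$ small, we obtain $\mathsf Es_k\le C_1\ell k$. By Fatou's lemma, with probability at least $1/2$,
$$\liminf_{k\to\infty}s_k/k\le2C_1\ell. \tag{5.6}$$

*The gain.* By optional stopping, $\mathsf E[S_k\mid\mathcal F_{s_k}]=0$. For a centred variable $\zeta$ and a constant $a$, one has $\mathsf E|a+\zeta|\ge\frac12\mathsf E|\zeta|$. Apply this conditionally to the last term of $S_k$, and use (5.4). It gives
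$$\mathsf E[S_k^+\mid\mathcal F_{s_k}]=\tfrac12\mathsf E\big[|S_k|\,\big|\,\mathcal F_{s_k}\big]\ge c_0.$$
Also $\sum_{j<k}\mathsf ES_j^2\le C\,\mathsf E\sum_{n<s_k}R_n\le C\ell k$. The strong law for martingales therefore gives $\liminf k^{-1}\sum_{j<k}S_j^+\ge c_0$ almost surely.

Let $\bar Z_n$ equal $Z_n(u_k)$ on $[s_k,t_k)$ and $Z_n(u_{k+1})$ on $[t_k,s_{k+1})$. This process is adapted, and
$$\sum_{n<s_k}D_n(\hat Z_n)=\sum_{n<s_k}D_n(\bar Z_n)+\sum_{j<k}S_j^+.$$
The first sum on the right is a martingale with increments bounded in $L^2$, evaluated at $s_k$. It is $o(s_k)$ almost surely. Hence, on the event (5.6),
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}D_n(\hat Z_n)\ge\frac{c_0}{2C_1\ell}. \tag{5.7}$$

*The true solution.* By (2.4) and (5.5),
$$|\Phi_n(Z_n(u_\infty))-\Phi_n(\hat Z_n)|\le L_n\min(1,e^{L_n-\ell})\le CL_n^3/\ell^2.$$
Almost surely, the empirical means of $L_n^3$ have an upper limit at most $C$, those of $Q_n$ tend to $d$, and $R_N=o(N)$. Sum (2.5) along $\hat Z$ and use (5.7). The energy terms telescope along $Z(u_\infty)$, and we get
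$$\gamma\limsup_{N\to\infty}\frac hN\sum_{0<t\le N}|Y_t(u_\infty)|^2\ge\frac{d\sigma^2}2+\frac{\sigma c_0}{2C_1\ell}-\frac C{\ell^2}-Ch.$$
Choose $\ell$ large and then $h_0$ small. This proves (5.1) for irreducible $V$.

In general, apply this to a block with positive exponent, and start the other blocks at 0. By (2.5) and the strong law for martingales, their contributions are asymptotically within $Ch$ of their values under $\mu$. So (5.1) holds with a smaller $c_*$.

Finally, let $h>0$. Since (5.1) occurs with positive probability, it occurs for a normal sequence belonging to $\Xi$ and some initial point $(x',y')$. In one step of (1.2), any prescribed new position can be reached by a suitable increment. Prescribing the positions $x'-hy'$ and $x'$ leads from $Z_0$ to $(x',y')$ in two steps. Put these two increments in front of the sequence. □

Theorems 4.1 and 5.1 together prove (1.4) and the following statement.

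**Corollary 5.1.** *Under Hypothesis 1.1, each of the three conclusions of Theorem 4.1, the last two being required for all $f\in\mathcal C$, is equivalent to $\lambda\le0$.*

## 6. The oscillator with cubic restoring force

**Theorem 6.1.** *Let $d=1$ and $V(x)=x^4/4$, and suppose that $\gamma^5/\sigma^2$ is small enough. There exists $c_*>0$ with the following property. For every small step-size $h=1/m$, there are a normal sequence $\xi$ and a number $a\ge I(f_0)+c_*$ such that*
$$\lim_{N\to\infty}I^{h,N}(f_0)=a\quad\text{for every initial condition }Z_0\in\mathbf R^2.$$

We first check that $\lambda>0$. The scaling below is due to Pinsky and Wihstutz [19], and was applied to Hamiltonian systems by Baxendale and Goukasian [2]. The moving frame is singular at the origin, so we regularize the associated norm.

**Lemma 6.1.** *If $\gamma^5/\sigma^2$ is small enough, then $\lambda>0$.*

*Proof.* The change of variables $(x,y,t)\mapsto(x/s,y/s^2,st)$, with $s^4=\sigma^2/(2\gamma)$, reduces the problem to $\sigma^2=2\gamma=\kappa^3$ with $\kappa$ small. Then $\mu\propto e^{-H}$ and $\mu(H\le r)\le Cr^{3/4}$.

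For a solution $v=(v_x,v_y)$ of the linearized equation, set
$$\alpha=\kappa(2yv_x-xv_y),\qquad\beta=x^3v_x+yv_y,\qquad\varrho^2=\alpha^2+\beta^2+\kappa^6|v|^2.$$
One computes
$$d\alpha=(\kappa\beta-\gamma\alpha)\,dt+2\kappa\sigma v_x\,dW,\qquad d\beta=-2\gamma yv_y\,dt+\sigma v_y\,dW, \tag{6.1}$$
$$4Hv_x=\kappa^{-1}y\alpha+x\beta,\qquad4Hv_y=2y\beta-\kappa^{-1}x^3\alpha. \tag{6.2}$$
It follows that $|yv_y|\le C(1+\kappa^{-1}H^{1/4})\varrho$ and
$$\frac{v_x^2}{\varrho^2}\le C\min\big(\kappa^{-2}H^{-1}+H^{-3/2},\kappa^{-6}\big),\qquad\frac{v_y^2}{\varrho^2}\le C\min\big(H^{-1}+\kappa^{-2}H^{-1/2},\kappa^{-6}\big).$$
By Itô's formula, the absolute value of the drift of $\log\varrho$ and the density of its bracket are bounded by
$$C\Big(\kappa+\kappa^3\frac{|yv_y|}\varrho+\kappa^3\frac{\kappa^2v_x^2+v_y^2}{\varrho^2}+\kappa^6(1+x^2)\frac{|v|^2}{\varrho^2}\Big)\le C\kappa\big(1+H^{1/4}+H^{-1/2}\big)+r_\kappa(z).$$
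Here $H^{-1/2}$ is $\mu$-integrable and $\int r_\kappa\,d\mu=O(\kappa^{3/2})$.

Start $\Theta$ from an invariant law, whose first marginal is $\mu$, and fix $T$. By the last bound, the variables $\log(\varrho_{T/\kappa}/\varrho_0)$ are uniformly integrable as $\kappa\to0$. Their mean is $\lambda T/\kappa$ by (3.3), since $\log(\varrho/|v|)$ is an integrable function of $\Theta$.

We identify their limit in the time $\tau=\kappa t$, normalizing $\varrho_0=1$. On $[0,T/\kappa]$, the energy stays within $o(1)$ of $H_0>0$ in probability, because $\sigma^2T/\kappa\to0$. By (6.2), $\kappa^3|v|/\varrho\to0$. The only terms of (6.1) which do not vanish are
$$\beta\,d\tau\qquad\text{and}\qquad-\alpha\frac{x^3}{4H}\sqrt\kappa\,dW.$$
The bracket of the second one averages over the fast periodic motion. Hence, along subsequences, $(\alpha,\beta)$ converges in law to a solution of
$$d\alpha=\beta\,d\tau,\qquad d\beta=\omega(H_0)\,\alpha\,dW_\tau. \tag{6.3}$$
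Here $\omega(H)^2$ is the time average of $x^6/(16H^2)$ over the orbit of energy $H$. It is a positive multiple of $H^{-1/2}$.

Let $l_T(\omega)$ be the infimum of $T^{-1}\mathsf E\log|(\alpha_T,\beta_T)|$ over unit initial vectors in (6.3). We have shown that
$$\liminf_{\kappa\to0}\lambda/\kappa\ge\int l_T(\omega(H))\,d\mu.$$
For $\omega>0$, the fundamental matrices of (6.3) generate $SL_2(\mathbf R)$. Furstenberg's theorem, with its uniformity in the initial direction [4, Chapters II and III], states that $l_T(\omega)$ then has a positive limit as $T\to\infty$. Since $|l_T(\omega)|\le C(1+\omega^2)$, the last integral is positive for large $T$. □

*Proof of Theorem 6.1.* We close long pieces of a biased trajectory into attracting periodic orbits, by sending the expanded direction onto the contracted one. This is the mechanism by which tangencies create sinks (Newhouse [17]).

Fix $h$. The proof of Theorem 5.1 gives a normal sequence and a solution satisfying (5.1), starting at some point $z^0$. For $R$ large, the times at which $R_n\le R$ almost surely have a positive density, so the gap after time $n$ is $o(n)$. Since $f_0\ge0$, we can find $N_j\to\infty$ such that $Z_{N_jh}$ is bounded and $I^{h,N_j}(f_0)$ tends to some finite $a\ge I(f_0)+c_*$.

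Let $A_j$ be the derivative of the first $N_j$ steps at $z^0$. By (2.7), $0<\det A_j\le(1+\gamma h)^{-N_j}$. Write its singular value decomposition as
$$A_j=s_1u_1v_1^*+s_2u_2v_2^*,\qquad s_1\ge s_2.$$
Then $s_2\to0$.

A step which ends at position $x$ has derivative $\mathsf M(x)$, given by (2.7) with $K=3x^2$. For large $x$, the inverse of this matrix has the eigenvalues
$$1+\gamma h/2\pm ih\sqrt{3x^2-\gamma^2/4}.$$
On a suitable compact interval of values of $x$, the matrix $\mathsf M(x)$ is thus continuously conjugate to a multiple of a rotation with nonconstant angle. For a fixed large $n$ and any line $\mathsf l$, the line $\mathsf M(x)^n\mathsf l$ takes every direction as $x$ runs through this interval.

After the first $N_j$ steps, make $n$ steps with prescribed position $x$, and then two steps leading to $z^0$. Choose $x$ so that the derivative $E_j$ of these $n+2$ steps maps $u_1$ to a multiple of $v_2$. The matrices $E_j$ and the added increments are bounded. Moreover,
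$$\operatorname{tr}(E_jA_j)=s_2\,v_2\cdot E_ju_2\to0,\qquad\det(E_jA_j)\to0.$$

Discarding finitely many $j$, we obtain finite words $w_j$ of increments for which $z^0$ is an attracting fixed point. As $j\to\infty$, the mean of $f_0$ over the periodic orbit tends to $a$, and the means (1.3) for the periodic repetition of $w_j$ tend to their Gaussian values. Choose a neighbourhood $O_j$ of $z^0$ from which, under repetition of $w_j$, the value of $f_0$ stays within $1/j$ of its value on the periodic orbit.

Any bounded set can be sent into $O_j$ by a finite word. Indeed, with zero increments, the convexity of $H$ gives
$$H(Z_t)\ge H(Z_{t+h})+\gamma h|Y_{t+h}|^2.$$
Hence $Y_t\to0$, then $X_t\to0$ by (1.2), and the convergence is uniform on compact sets by Dini's theorem. Two more steps send the origin to $z^0$.

We now construct
$$\xi=c_1\,w_1^{r_1}\,c_2\,w_2^{r_2}\cdots$$
inductively. The word $c_1$ sends the unit ball into $O_1$. Suppose that the sequence has been chosen up to $c_j$. By (2.2), the images of the ball of radius $j+1$ under $c_1\cdots c_jw_j^r$ remain in a bounded set as $r$ varies. Choose $c_{j+1}$ which sends this set into $O_{j+1}$.

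Let $b_j\ge1$ bound the increments in $w_j,c_{j+1},w_{j+1}$, and also the values of $f_0$ along $c_{j+1}w_{j+1}$ for solutions starting in this set. Only now choose $r_j$, so large that the length of $c_1\cdots c_jw_j^{r_j}$ exceeds
$$2^j\,b_j^{\,j}\,\big(j+|c_{j+1}|+|w_{j+1}|\big).$$

With this choice, the connecting words, the junctions and an incomplete last copy of a word contribute $o(1)$ to each mean (1.3). They also contribute $o(1)$ to $I^{h,N}(f_0)$, for each fixed $Z_0$. Therefore $\xi$ is normal. For every $j\ge|Z_0|$, the solution is in $O_j$ when $w_j^{r_j}$ begins. Hence $I^{h,N}(f_0)\to a$. □

## 7. Conclusion

Under Hypothesis 1.1, the sign of the Lyapunov exponent decides whether equidistribution of the increments justifies the single trajectory method. This exponent plays no role in the analysis of [21]. There is no conflict between the two results: for a fixed initial condition, the sequences constructed here form a set of probability zero.

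The scope of the statements should be kept in mind. They concern exact arithmetic. The bad sequences depend on the system and on $h$, so we do not show that any particular generator fails. The constant $c_*$ is not explicit, and Theorem 4.1 gives no rate. State dependent friction and the nonseparable Hamiltonians of [21] are not treated. It would be interesting to determine the size of the worst error as the friction tends to 0.
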